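# The Error Bound for Discrepancy Based Sequential Partition: A Counterexample and a Short Proof of the Sharp Form

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $N$ points in $[0,1]^d$ and a binary partition on whose cells they have small star discrepancy, the main theorem of Li, Yang and Wong bounds the integration error of the resulting histogram by $\theta\,\mathcal V(f)/\sqrt N$. We show that this theorem is false for every $d\ge2$, so it cannot be proved at full strength. We prove the bound with an extra factor $K$, the largest number of cells cut by a box anchored at the origin. For $d=1$ we have $K=1$ and recover the original statement. Under the stopping rule of the algorithm, $K$ is the best constant for every partition. The proof is a telescoping sum followed by a count, and it relies on no cited result.

## 1 Introduction

A histogram is a useful summary of a sample when integrals against it are close to sample averages. The discrepancy based sequential partition (DSP) of Li, Yang and Wong [1] aims at this by splitting cells until the points in each look uniform. Theorem 4 of [1] asserts that the error for a test function $f$ is then at most $\theta\,\mathcal V(f)/\sqrt N$. Here $\theta$ is a tuning parameter and $\mathcal V$ is the Hardy–Krause variation.

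In dimension two or more this is not true. Cut the square into $N$ horizontal strips and put one point in each, always with first coordinate $1/4$. For large $N$, every cell with a single point passes the discrepancy test. Yet the histogram is uniform, so the mean of its first coordinate is $1/2$, against $1/4$ for the sample.

We therefore do not prove the theorem as stated, except when $d=1$. Our results are the following.

- We disprove the theorem for all $d\ge2$ and locate the step at which the known argument fails.
- We give a short, self-contained proof of a corrected theorem. It does not invoke the Koksma–Hlawka inequality or any lemma on rescaling or adding variations.
- We show that the corrected constant is optimal for every partition under the DSP stopping rule.
- We show that for $d\ge3$ the rate $N^{-1/2}$ fails even for the output of DSP on $iid$ data from a linear density.

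## 2 Related work

Earlier error bounds for DSP are of two kinds. The first kind has no factor depending on the partition. The proof in [1] is deferred to a supplement, which we have not seen, but Yang, Su and Wong [2, Appendix A.2] give an argument for the same bound. They apply the Koksma–Hlawka inequality in each rescaled cell and then add the variations of the cells, using their Lemma 3.1. That additivity, which also appears in [3, Lemma 1], holds for the Vitali variation and fails for the Hardy–Krause variation. For example, $f(x)=x_1$ has variation $1$ on the square and also on each horizontal strip.

The second kind is due to Lei, Qu, Shao and Xiong [4, Theorem 2.1], and is the work closest to ours. They prove the bound with an extra factor $L$, the number of cells. They add the local discrepancies of an anchored box and then quote the Koksma–Hlawka inequality, which is needed there for a non-uniform measure (see [5]). We also add local discrepancies. Our proof dispenses with the quoted inequality and replaces $L$ by the optimal constant $K\le L$. We know of no earlier counterexample to the theorem of [1].

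The ingredients we use are known. Summation by parts on a grid is the classical route to the Koksma–Hlawka inequality [6, 7]. Reading it as an expansion in indicator functions follows [8, 9, 10]. Counting only the cells that meet the boundary of a box is standard in jittered sampling, and is done for kd-trees in [11]. The poor fit of piecewise constant functions to linear ones, used in Section 5.2, also underlies lower bounds for regression trees [12].

## 3 The estimator

### 3.1 Notations and definitions

Let $\Omega=[0,1]^d$. Inequalities and minima ($\wedge$) of vectors are coordinatewise, and $|R|$ is the volume of $R$. For $t\in\Omega$ put $\chi_t(x)=\mathbf 1\{x\le t\}$.

**Definition 1.** The star discrepancy of $n$ points $Y$ in $\Omega$, counted with multiplicity, is
$$D^*(Y)=\sup_{t\in\Omega}\Big|\frac1n\sum_{y\in Y}\chi_t(y)-\prod_{j=1}^d t_j\Big|.$$

The definition in [1] uses half-open boxes. By one-sided limits the two agree when $d=1$, and for every $d$ when $Y\subset[0,1)^d$. Our counterexamples hold under either convention.

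A *grid* of $R=[a,b]$ is a product $G$ of finite sets $G_j\subset[a_j,b_j]$ that contain $a_j$ and $b_j$. For a function $g$ on $G$, put $\Delta_jg(t)=g(t)-g(t')$, where $t'$ is the next grid point in direction $j$. If $t_j=b_j$, put $\Delta_jg(t)=g(t)$.

**Definition 2.** With $w_G=\Delta_1\cdots\Delta_df$, the Hardy–Krause variation of $f$ on $R=[a,b]$ is
$$\mathcal V_R(f)=\sup_G\sum_{t\in G\setminus\{b\}}|w_G(t)|.$$
We write $\mathcal V=\mathcal V_\Omega$.

This is the usual definition [7] written as a single sum. The terms with a given set $\{j:t_j<b_j\}$ form a Vitali sum on one face through $b$. Such sums increase under refinement, so one supremum serves for all faces.

### 3.2 Partition and discrepancy control

A binary partition is obtained from $\Omega$ by repeatedly splitting a rectangle in two along a coordinate. Let its cells be $R_i=[a^{(i)},b^{(i)}]$, $1\le i\le L$. Each of the sample points $y_1,\dots,y_N$ is assigned to one cell containing it. Let $X^{(i)}$ be the $n_i$ points assigned to $R_i$. Let $\tilde X^{(i)}$ be their image under the rescaling
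$$x_j\mapsto \frac{x_j-a_j^{(i)}}{b_j^{(i)}-a_j^{(i)}}.$$
(The denominator is misprinted as $b^{(i)}_j$ in [1]. This does not affect our counterexamples.)

The estimate $\hat p$ equals $n_i/(N|R_i|)$ on $R_i$, and its error is
$$E(f)=\frac1N\sum_{k=1}^Nf(y_k)-\int_\Omega f\hat p .$$

Let $D_n^*$ be the infimum of $D^*$ over sets of $n$ points. In [1], $c$ denotes a constant with $D_n^*\le c\sqrt{d/n}$ for all $n$. The hypothesis of the theorem there is that every nonempty cell satisfies
$$D^*(\tilde X^{(i)})\le\frac\theta c\sqrt{\frac N{n_id}}\;D^*_{n_i},\tag{1}$$
and the asserted conclusion is
$$|E(f)|\le\frac\theta{\sqrt N}\,\mathcal V(f).\tag{2}$$
By the meaning of $c$, condition (1) implies
$$\frac{n_i}N\,D^*(\tilde X^{(i)})\le\frac\theta{\sqrt N}.\tag{3}$$

Condition (3) is the stopping rule of DSP. The algorithm splits each nonempty cell that violates (3), at a data-dependent fraction $k/m$ of one of its sides. Here $m\ge2$ is fixed and $1\le k<m$.

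## 4 Theoretical results

All proofs not given in the text are in the supplementary material below.

Say that $t\in\Omega$ *cuts* $[a,b]$ if $\chi_t$ is not constant on $[a,b]$. Equivalently, $a\le t$ and $t_j<b_j$ for some $j$. The corner $(1,\dots,1)$ cuts nothing. Define
$$K=\max_{t\in\Omega}\#\{i:\ t\text{ cuts }R_i\}.$$

A cut rectangle satisfies $a_j\le t_j<b_j$ for some $j$. Hence $K=1$ when $d=1$, and $K\le dM^{d-1}$ for the partition into $M^d$ equal cubes. For $L$ parallel slabs with $d\ge2$, we have $K=L$.

One elementary lemma prepares the theorem.

**Lemma 3.** *Let $\mathcal V(f)<\infty$.*

*(i) For a grid $G$ of a rectangle $R\subset\Omega$, put $f_G=\sum_{t\in G}w_G(t)\chi_t$. Then $f_G(x)=f(\lceil x\rceil)$ for $x\in R$, where $\lceil x\rceil$ is the least grid point $\ge x$.*

*(ii) The function $f$ is Riemann integrable.*

**Theorem 4.** *Let $\mathcal V(f)<\infty$, and let every nonempty cell satisfy (1), or merely (3). Then*
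$$|E(f)|\le K\,\frac\theta{\sqrt N}\,\mathcal V(f)\tag{4}$$
*and*
$$|E(f)|\le\frac\theta{\sqrt N}\sum_{i=1}^L\mathcal V_{R_i}(f).\tag{5}$$
*In particular, (2) holds when $d=1$.*

The hypotheses are those of [1]. No continuity of $f$ is assumed. Inequality (5) is what the argument of [2] establishes before its last step. By (4), the conclusion (2) holds in every dimension if (3) is satisfied with $\theta/K$ in place of $\theta$.

The factor $K$ appears because all the cells cut by one box may err in the same direction. The next result shows that they can.

**Proposition 5.** *For every binary partition and every $K'<K$, there are a sample, a number $\theta>0$ and a function $f$ with $\mathcal V(f)=1$ such that (3) holds and $|E(f)|>K'\theta/\sqrt N$.*

For random samples, Theorem 4 gives a replacement for Corollary 5 of [1].

**Corollary 6.** *Let the sample be $iid$ from an absolutely continuous distribution $P$, and suppose (3) holds. Let $\hat P$ have density $\hat p$. Then, with $A$ ranging over rectangles,*
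$$\sup_A|\hat P(A)-P(A)|\le 2^dK\frac\theta{\sqrt N}+O_P(N^{-1/2}).$$

**Remark 4.1.** The number $K$ may grow with $N$, so Corollary 6 does not assert the rate $N^{-1/2}$ when $d\ge2$.

## 5 Counterexamples

### 5.1 The theorem as stated

Fix any $d\ge2$ and $\theta>0$.

**1)** Split $\Omega$ into the $N$ slabs $\{(i-1)/N\le x_2\le i/N\}$. This is a binary partition. Put one point in the interior of each slab, with first coordinate $1/4$.

For a single point $y$ with $v=\prod_jy_j$, boxes with corner at or near $y$ show that $D^*\ge\max(v,1-v)$. So $D_1^*\ge1/2$. Once $N\ge4c^2d/\theta^2$, the right side of (1) is therefore at least $1$. Since no discrepancy exceeds $1$, **hypothesis (1) holds**.

Here $\hat p\equiv1$. For $f(x)=x_1$ we have $\mathcal V(f)=1$ and $|E(f)|=1/4$. Thus **conclusion (2) fails** as soon as also $N>16\theta^2$.

**2)** Random sampling does not help. Take an $iid$ sample from a density whose first coordinate has mean $\mu\ne1/2$. Split between consecutive second coordinates of the sample. Each cell holds one point, so (1) holds for large $N$. The first marginal of $\hat p$ is uniform, so for $f(x)=x_1$ we get $E(f)\to\mu-1/2$ almost surely.

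**3)** Neither does a different notion of variation. Let $f$ be any nonconstant continuous function. Since $d\ge2$, there is a $j$ such that $f$ is not a function of $x_j$ alone. Put $h(s)=\max\{f(x):x_j=s\}$, which is continuous. Take $N$ equal slabs in direction $j$, and in each place one point that maximizes $f$ on the middle hyperplane. Then (1) holds for large $N$, while
$$E(f)\to\int_0^1h-\int_\Omega f>0.$$
So (2) fails for this $f$ with any finite number depending only on $f$ in place of $\mathcal V(f)$.

### 5.2 The partition chosen by DSP

The partitions above were chosen by hand. The bound also fails for those produced by Algorithm 1 of [1].

**Proposition 7.** *Fix $d\ge3$, $m\ge2$ and $\theta>0$. Let $f(x)=\frac1d\sum_j(x_j-\frac12)$, so that $\mathcal V(f)=1$. Run DSP on $N$ $iid$ points with density $p=1+f$. There is a constant $\gamma>0$ such that, with probability tending to one, DSP terminates and*
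$$E(f)\ge\gamma N^{-1/d},\qquad \sup_A|\hat P(A)-P(A)|\ge\frac\gamma2N^{-1/d}.$$

## 6 Conclusion

The error bound of [1] is true in dimension one and false in every higher dimension. Expanding the test function in anchored boxes gives the correct bound directly, because each box is charged only for the cells it cuts. The resulting factor $K$ is optimal under the DSP stopping rule. We have not determined the exact rate of DSP for smooth densities.

## References

[1] D. Li, K. Yang and W. H. Wong. Density estimation via discrepancy based adaptive sequential partition. *Advances in Neural Information Processing Systems* 29, 2016. arXiv:1404.1425.

[2] K. Yang, H. Su and W. H. Wong. Density estimation via discrepancy. arXiv:1509.06831.

[3] S. Shao and Y. Xiong. SPADE: Sequential-clustering particle annihilation via discrepancy estimation. arXiv:2005.05129.

[4] Z. Lei, L. Qu, S. Shao and Y. Xiong. Density estimation via mixture discrepancy and moments. arXiv:2504.01570.

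[5] C. Aistleitner and J. Dick. Functions of bounded variation, signed measures, and a general Koksma–Hlawka inequality. arXiv:1406.0230.

[6] L. Kuipers and H. Niederreiter. *Uniform Distribution of Sequences*. Wiley, 1974.

[7] A. B. Owen. Multidimensional variation for quasi-Monte Carlo. In *International Conference on Statistics in honour of Professor Kai-Tai Fang's 65th birthday*, pages 49–74, 2005.

[8] G. Harman. Variations on the Koksma–Hlawka inequality. *Uniform Distribution Theory* 5, 2010.

[9] F. Pausinger and A. M. Svane. A Koksma–Hlawka inequality for general discrepancy systems. *Journal of Complexity* 31(6):773–797, 2015.

[10] C. Aistleitner, F. Pausinger, A. M. Svane and R. F. Tichy. On functions of bounded variation. arXiv:1510.04522.

[11] A. D. Keros, D. Divakaran and K. Subr. Jittering samples using a kd-tree stratification. arXiv:2002.07002.

[12] Y. S. Tan, A. Agarwal and B. Yu. A cautionary tale on fitting decision trees to data from additive models: generalization lower bounds. arXiv:2110.09626.

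[13] J. Kiefer and J. Wolfowitz. On the deviations of the empiric distribution function of vector chance variables. *Transactions of the American Mathematical Society* 87:173–186, 1958.

## Supplementary material

Sections A and B contain the whole proof of Theorem 4. Sections C and D use one published result [13]: for $n$ $iid$ points in $\mathbb R^d$ with distribution function $F$ and empirical distribution function $F_n$,
$$\sup_t|F_n(t)-F(t)|=O_P(n^{-1/2}).\tag{6}$$

### A. Proof of Lemma 3

(i) Summing $\Delta_jg$ over the grid values $t_j\ge x_j$ telescopes to the value of $g$ at the least of them. Apply this for $j=1,\dots,d$.

(ii) Divide $\Omega$ into $M^d$ equal cubes $Q$, and pick any two points $u_Q,v_Q$ in each. Apply (i) with a grid $G$ containing all these points:
$$\sum_Q|f(u_Q)-f(v_Q)|\le\sum_{t\in G}|w_G(t)|\;\#\{Q:\ t\text{ cuts }Q\}\le dM^{d-1}\,\mathcal V(f).$$
So $f$ is bounded, and its upper and lower sums differ by at most $d\,\mathcal V(f)/M$. ∎

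### B. Proof of Theorem 4

Put $\varepsilon=\theta/\sqrt N$ and write $E=\sum_iE_i$, where
$$E_i(g)=\frac1N\sum_{y\in X^{(i)}}g(y)-\frac{n_i}{N|R_i|}\int_{R_i}g .$$
If $n_i=0$ or $t$ does not cut $R_i$, then $E_i(\chi_t)=0$. Otherwise $R_i\cap[0,t]=[a^{(i)},t\wedge b^{(i)}]$ rescales to a box anchored at the origin, so $|E_i(\chi_t)|\le\varepsilon$ by (3). Hence, for every grid $G$ of $\Omega$,
$$|E(f_G)|\le\varepsilon\sum_{t\in G}|w_G(t)|\;\#\{i:\ t\text{ cuts }R_i\}\le K\varepsilon\,\mathcal V(f).$$

Let $G$ contain the sample and the corners of the cells. By Lemma 3(i), $f_G=f$ on the sample, and $\int_{R_i}f_G$ is a Riemann sum for $\int_{R_i}f$. By Lemma 3(ii), $E(f_G)\to E(f)$ as the mesh tends to zero. This proves (4).

The same argument with grids of $R_i$ gives $|E_i(f)|\le\varepsilon\,\mathcal V_{R_i}(f)$, since $b^{(i)}$ does not cut $R_i$. Summing over $i$ proves (5). ∎

### C. Proof of Proposition 5

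Choose $t$ cutting $K$ cells, and put $f=\chi_t$. On any grid, $w_G$ equals $1$ at the greatest grid point $\le t$ and vanishes elsewhere. Since $t\ne(1,\dots,1)$, this gives $\mathcal V(f)=1$.

Consider a cut cell $R_i$. Let $s$ be the rescaled image of $t\wedge b^{(i)}$, and put $v_i=\prod_js_j<1$. For $U$ uniform on $\Omega$ and any $u\in\Omega$,
$$\Pr(U\wedge s\le u)-\prod_ju_j=\Big(\prod_{j:\,u_j<s_j}u_j\Big)\Big(1-\prod_{j:\,u_j\ge s_j}u_j\Big)\in[0,\,1-v_i].$$
The value $1-v_i$ is attained at $u=s$.

Fix $0<\delta\le\min_i(1-v_i)$, the minimum being over cut cells. Let $Z_i$ equal $U\wedge s$ with probability $\delta/(1-v_i)$ and $U$ otherwise, the choice being independent of $U$. The distribution function of $Z_i$ exceeds the uniform one by an amount in $[0,\delta]$, and by exactly $\delta$ at $s$.

Map $n$ independent copies of $Z_i$ into each cut cell $R_i$, and leave the other cells empty. Then $N=Kn$. By (6), as $n\to\infty$, each $D^*(\tilde X^{(i)})$ tends to $\delta$ in probability, and so does $E(f)$.

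Let $\theta$ be the least number for which (3) holds. Then $\theta/\sqrt N\to\delta/K$, so $E(f)\sqrt N/\theta\to K$ in probability. Some realization therefore has the required property. ∎

### D. Proof of Corollary 6

Section B shows that $|F_N(t)-\hat P([0,t])|=|E(\chi_t)|\le K\theta/\sqrt N$ for all $t$. Combine this with (6). Since $P$ and $\hat P$ have densities, the mass that either gives to a rectangle is the alternating sum of its distribution function over the $2^d$ corners. ∎

### E. Proof of Proposition 7

Note that $|f|\le1/2$ and $p\le3/2$. Call a rectangle or a partition *admissible* if it can be obtained from $\Omega$ by splits at fractions $k/m$. A rectangle has fewer than $dm$ such splits. Each child has between $1/m$ and $1-1/m$ of its parent's volume. Put $v=\theta/(3\sqrt N)$, and take $N$ so large that $v<1$.

*Step 1: the cells are not too small.* Consider the admissible rectangles of volume at most $v$ that have an admissible parent of volume greater than $v$. Each is reached in $O(\log N)$ splits, so there are $N^{O(1)}$ of them.

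The number $n$ of sample points in one such rectangle satisfies $\mathbb E\,2^n\le e^{3vN/2}=e^{\theta\sqrt N/2}$. Hence
$$\Pr(n>\theta\sqrt N)\le e^{-(\log2-1/2)\theta\sqrt N}.$$
A cell with at most $\theta\sqrt N$ points satisfies (3). So, with probability tending to one, DSP splits none of these rectangles. It then terminates in the family $\mathcal F$ of admissible partitions whose cells all have volume at least $v/m$.

A partition in $\mathcal F$ has at most $m/v$ cells. Counting binary trees and the splits at their nodes shows that at most $(4dm)^\ell$ admissible partitions have $\ell$ cells. Thus $\#\mathcal F\le e^{O(\sqrt N)}$.

*Step 2: every partition in $\mathcal F$ has a large error.* Fix a partition in $\mathcal F$. On each cell, let $g$ be $f$ minus its Lebesgue average over that cell. Then $|g|\le1$ and $E(f)=\frac1N\sum_kg(y_k)$.

Put $\sigma^2=\int g^2$. Since $g$ integrates to zero on every cell,
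$$\int gp=\sigma^2,\qquad\int g^2p\le2\sigma^2 .$$
On a cell $R$ with sides $h_j$, the average of $g^2$ is $\sum_jh_j^2/(12d^2)$. By the inequality of arithmetic and geometric means, this is at least $|R|^{2/d}/(12d)$. Therefore
$$\sigma^2\ge4\gamma N^{-1/d},\qquad\text{where }\gamma=\frac1{48d}\Big(\frac\theta{3m}\Big)^{2/d}.$$

Since $e^{-z}\le1-z+z^2$ for $|z|\le1$, we have $\int e^{-g/4}p\le1-\sigma^2/8$. Markov's inequality gives
$$\Pr\big(E(f)\le\sigma^2/4\big)\le e^{N\sigma^2/16}\,e^{-N\sigma^2/8}\le\exp\big(-\gamma N^{1-1/d}/4\big).$$
For $d\ge3$ we have $1-1/d>1/2$. A union bound over $\mathcal F$, together with Step 1, proves the first inequality.

*Step 3: rectangles.* The sample mean of $f$ is $\int fp+O_P(N^{-1/2})$. So $\int f(p-\hat p)\ge\frac\gamma2N^{-1/d}$ with probability tending to one. Finally,
$$\int f(p-\hat p)=\frac1d\sum_{j=1}^d\int_0^1(P-\hat P)(\{x_j\ge s\})\,ds\le\sup_A|\hat P(A)-P(A)|.$$
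This proves the second inequality. ∎
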